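# Simultaneous Tensor Decomposition in an Optimal Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Lu (2017) find the top $k$ components of a noisy orthogonal tensor in $O(\frac1{\gamma_0}\log d+\log(\frac1{\gamma_0}\log\frac1\varepsilon))$ rounds of tensor–vector contractions, where $\gamma_0$ is the smallest of the first $k$ relative eigengaps. We reduce this to $O(\log(\frac1\gamma\log\frac d\varepsilon))$ rounds, where $\gamma$ is only the gap after the $k$-th eigenvalue. Our algorithm allows repeated eigenvalues and more noise, and up to logarithmic factors it uses no more contractions in total. We also prove that this round bound is optimal, jointly in $d$, $\gamma$ and $\varepsilon$, among algorithms that make at most $d^{1/100}$ contractions.

## 1. Introduction

Many latent variable models can be learned by decomposing a tensor with orthogonal components, and the standard tool for this is the tensor power method (Anandkumar et al., 2014a). The method touches the tensor only by contracting it with pairs of vectors. Contractions that do not depend on each other can be computed in parallel, or in one pass over the data, so a basic measure of cost is the number of sequential rounds.

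From a good starting point, the tensor power method squares its error in every round. Finding starting points for all of the top $k$ components has been much slower. Deflation finds them one at a time. Wang and Lu (2017) find them together, but they do so with the matrix power method, which takes $O(\frac1{\gamma_0}\log d)$ rounds. As $\gamma_0\le 2\log(\lambda_1/\lambda_k)/(k-1)$, this bound is still at least of order $k\log d$ when the top eigenvalues are comparable. Can the whole computation run at the speed of its last phase?

**Our Results.** We show that it can, and that no further speedup is possible. The table compares our Theorem 1, for $m=k$, with Theorem 1 of Wang and Lu. Here $\Delta=\min_{i\le k}(\lambda_i-\lambda_{i+1})/4$, and $\gamma=\min\{\frac12,1-\lambda_{k+1}/\lambda_k\}\ge\gamma_0/2$. Constants are omitted throughout, and logarithms are omitted in the last row.

| | Wang and Lu | This paper |
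|---|---|---|
| Rounds | $\frac1{\gamma_0}\log d+\log(\frac1{\gamma_0}\log\frac1\varepsilon)$ | $\log(\frac1\gamma\log\frac d\varepsilon)$ |
| Gaps needed | all of the first $k$ | the $k$-th only |
| Noise allowed | $\min\{\frac{\Delta\varepsilon}{\sqrt k},\frac\Delta d,\frac{\Delta^2}{\sqrt{dk}}\}$ | $\lambda_k\min\{\varepsilon,\frac{\gamma^2}{\sqrt d},\frac1{\sqrt d\log d}\}$ |
| Total contractions | $k/\gamma_0+1/\gamma_0^2$ | $k/\gamma+1/\gamma^2$ |

The number of rounds depends on neither $k$ nor $\lambda_1/\lambda_k$. Under Wang and Lu's own hypotheses, the term $\frac1{\gamma_0}\log d$ disappears altogether (Corollary 1).

Our second result is a lower bound of $\Omega(\log(\frac1\gamma\log\frac d\varepsilon))$ rounds (Theorem 2). It holds for $k=1$, without noise, and with unlimited computation between rounds.

**Related Works.** After Wang and Lu, the closest work is that of Huang et al. (2018), who treat asymmetric tensors and relax the noise condition. They still need distinct eigenvalues, and they still initialize by matrix subspace iteration, whose length grows with the inverse gap.

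The deflation methods of Anandkumar et al. (2014a) and Wang and Anandkumar (2016) take at least $k$ rounds. Sharan and Valiant (2017) recover incoherent tensors of rank $k$ in $O(k(\log k+\log\log d))$ iterations. They also show that a random start reaches *some* component of a random tensor in $O(\log\log d)$ iterations. However, they note that a component lighter than the others by a factor $c$ can require $k^{\Theta(c^2)}$ starts.

Anandkumar et al. (2014b) and Ma et al. (2016) start from top eigenvectors of random slices, which again calls for a matrix eigensolver. For unit weights, the latter tolerate noise of operator norm about $1/(\sqrt d\log d)$. We match that order for constant $\gamma$, and we do not claim that it is the best possible.

For matrices, Simchowitz et al. (2017) prove an $\Omega(\log d)$ query lower bound, and Kacham and Woodruff (2023) prove a nearly logarithmic lower bound on rounds. We know of no earlier round lower bound for the tensor problem considered here.

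**Organization of the paper.** Section 2 sets up the problem. Section 3 presents the algorithm, and Section 4 the lower bound. All proofs are in the appendix.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_j(A)$ for the $j$-th singular value, and $X_j$ for the $j$-th column of $X$. The orthogonal projector onto a subspace $W$ is $P_W$, and $P_W^\perp=I_d-P_W$. A Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries and is drawn afresh at each use. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides powers of $\log(d/\gamma)$. Arithmetic is exact.

For a symmetric tensor $A$ of order three, let $A[x]=A(I_d,I_d,x)$ and $A(x,y)=A[x]y$. Its norm is $\|A\|=\max_{\|x\|=1}\|A[x]\|$.

**The tensor decomposition problem.** Let $d\ge2$ and
$$T=\sum_{i\in[d]}\lambda_i\,u_i\otimes u_i\otimes u_i,\qquad \bar T=T+\Phi .$$
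The $u_i$ are orthonormal, $\lambda_1\ge\dots\ge\lambda_d\ge\lambda_{d+1}=0$, and $\Phi$ is an arbitrary symmetric tensor. A *contraction* is an evaluation of $\bar T(x,y)$. A *round* is a batch of contractions whose inputs are chosen before any of their outputs is seen. In particular, multiplying a vector by Wang and Lu's matrix $\bar T[\bar w]$ counts as one contraction.

We are given $k\le m\le d$ and $\gamma\in(0,\frac12]$ such that
$$\lambda_k>0\quad\text{and}\quad\lambda_{m+1}\le(1-\gamma)\lambda_k. \tag{1}$$
Taking $m>k$ covers spectra with no gap at $k$. The goal is to approximate $\lambda_iu_i$ for all $i\le k$. We put $\Lambda=\sum_i\lambda_iu_iu_i^\top$ and $\Lambda_k=\sum_{i\le k}\lambda_iu_iu_i^\top$.

**Power Method: Vectors versus Weights.** The tensor power method squares the coefficients of a single vector. We will square the following quantities instead. For a matrix $X$ with $d$ rows, the *weight* of component $i$ is $s_i(X)=\|X^\top u_i\|$, so that $\sum_is_i(X)^2=\|X\|_F^2$. Define
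$$D_X=\sum_i\lambda_is_i(X)\,u_iu_i^\top,\qquad F_X=\sum_j\bar T[X_j]^2 .$$
Multiplying by $F_X$ takes two rounds. Since $\|F_X^{1/2}v\|=\|\bar T[v]X\|_F$ and $\|T[v]X\|_F=\|D_Xv\|$, we have
$$\Big|\,\|F_X^{1/2}v\|-\|D_Xv\|\,\Big|\le\|\Phi\|\,\|X\|_F\,\|v\|. \tag{2}$$

Repeated squaring turns a ratio $1+\gamma$ between two weights into a ratio $d$ in $O(\log(\frac1\gamma\log d))$ steps. The difficulty is that the weight of $u_1$ may explode long before $u_k$ stands out, and by (2) the noise explodes with it. Our algorithm therefore records each heavy direction as it appears and stops it from growing.

## 3. Orthogonal and Symmetric Tensors of Order Three

Our noise condition is
$$\|\Phi\|\le\frac{\alpha\lambda_k}{\sqrt d}\min\Big\{\gamma^2,\frac1{\log d}\Big\} \tag{3}$$
for a small absolute constant $\alpha$. The algorithm also takes a bound $r$ on the effective rank:
$$m+\lambda_k^{-2}\Big(\sum_{i>m}\lambda_i^2+d^2\|\Phi\|^2\Big)\le r\le2d. \tag{4}$$
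Under (1) and (3), the choice $r=2d$ is always valid.

Let $C_0,\dots,C_4$ be large absolute constants that do not depend on $\alpha$. Set
$$L=\lceil C_0\log(d/\gamma)\rceil,\quad p=2m+L,\quad n=\lceil C_1L^8/\gamma^2\rceil,\quad \mu=C_2(r/m)^{1/12},$$
$$\beta=\gamma/100,\quad\zeta=10^{-6},\quad\delta=\zeta/(144L),$$
$$S=\lceil\log_2(10\gamma^{-1}\log(2\mu))\rceil,\quad p'=\lceil C_4\,p(S+1)/(\gamma\delta^2)\rceil,\quad N=\lceil\log_2\log_2(4/\varepsilon)\rceil .$$
The subroutines below are defined in Subsections 3.1–3.3.

> **Algorithm 1**
>
> **Initialization Phase.**
> 1. Let $X^{(0)}=I_d$, $W_0=\mathrm{Heavy}(X^{(0)},p)$ and $K=\mathrm{Guard}(W_0)$.
> 2. For $t=1,\dots,S$, let $X^{(t)}=\mathrm{Square}(X^{(t-1)},P^\perp_{W_{t-1}},K)$ and $W_t=W_{t-1}+\mathrm{Heavy}(X^{(t)},p)$.
> 3. Let $V=\mathrm{Heavy}(B,p')$, where the columns of $B$ are an orthonormal basis of $W_S$.
>
> **Separation Phase.** Compute a list of vectors by $\mathrm{Separate}(V)$.
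>
> **Tensor Power Phase.** Apply $N$ simultaneous power steps to the list, and output it.

**Theorem 1.** *Assume (1), (3) and (4), and let $\varepsilon\in(0,1)$. Algorithm 1 uses*
$$O\Big(\log\Big(\frac1\gamma\log\frac{4r}{m\varepsilon}\Big)\Big)\le O\Big(\log\Big(\frac1\gamma\log\frac d\varepsilon\Big)\Big)$$
*rounds, each of $\tilde O(m/\gamma+1/\gamma^2)$ contractions. With probability at least $1-1/d$, its output can be indexed as $(w_i)_{i\in I}$, where $[k]\subseteq I\subseteq[d]$ and*
$$\|w_i-\lambda_iu_i\|\le e_*:=\max\{2\|\Phi\|,\ \varepsilon\lambda_k\}\quad\text{for every } i\in I.$$

Thus $\hat\lambda_i=\|w_i\|$ is within $e_*$ of $\lambda_i$, and $\hat u_i=w_i/\|w_i\|$ is within $2e_*/\lambda_i$ of $u_i$. If $\lambda_k-\lambda_{k+1}>2e_*$, the $k$ longest vectors are the top $k$ components. For a tensor of rank $k$, we may take $m=k$ and $\gamma=\frac12$ whatever its eigenvalues are.

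Our rounds are wider than those of Wang and Lu, since a similar total number of contractions is packed into fewer rounds. Between rounds, we factorize matrices with $\tilde O(m/\gamma+1/\gamma^2)$ columns and solve small convex problems. No $d\times d$ matrix needs to be stored.

The next statement, proved in Appendix B.7 together with the theorem, uses exactly the hypotheses of Wang and Lu.

**Corollary 1.** *Let $\gamma_0=\min_{i\le k}(1-\lambda_{i+1}^2/\lambda_i^2)>0$, $\sum_i\lambda_i\le1$ and $\varepsilon\le\lambda_k/2$. Suppose $\|\Phi\|\le\min\{\frac{\Delta\varepsilon}{2\sqrt k},\frac\Delta{3d},\frac{\alpha_0\Delta^2}{\sqrt{dk}}\}$ for a small enough constant $\alpha_0$. Then $O(1+\log(\frac1{\gamma_0}\log\frac1\varepsilon))$ rounds suffice to obtain $\|\hat u_i-u_i\|\le\varepsilon$ and $|\hat\lambda_i-\lambda_i|\le\varepsilon$ for all $i\le k$, with probability at least $1-1/d$.*

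Rescaling $\bar T$ rescales the output and changes none of the computed subspaces. For the analysis we therefore assume (1), (3), (4) and
$$\lambda_k=1+\gamma/2,\qquad\text{so that}\qquad\lambda_{m+1}\le1-\gamma/2 .$$
We put $\eta=\sqrt d\,\|\Phi\|$. For small $\alpha$, we have $\eta\le2\alpha\gamma^2$ and $\eta\le\delta$. "With high probability" means with failure probability at most $(\gamma/d)^{cC_0}$.

### 3.1. The Tensor Power Phase

When $\lambda_1/\lambda_k$ is large, a plain power step can carry an estimate of $u_k$ toward $u_1$. We prevent this by first making each estimate nearly orthogonal to the others. Given $(w_i)_{i\in I}$, define the convex function
$$\psi_i(x)=\max\Big\{\big\|\,\|w_i\|x-w_i\big\|,\ \max_{l\in I\setminus\{i\}}|w_l^\top x|\Big\}.$$
For all $i$ in parallel, a *simultaneous power step* finds an $x$ with $\psi_i(x)\le2\min\psi_i$. It then replaces $w_i$ by $\bar T(\hat x,\hat x)$, where $\hat x=x/\|x\|$. This takes one round, and Appendix B.1 shows that it squares the error.

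**Lemma 1.** *Suppose $[k]\subseteq I$, and $\lambda_i\ge\frac1{10}$ and $\|w_i-\lambda_iu_i\|\le e\le\zeta$ for all $i\in I$. After one step, every error is at most $3\cdot10^4e^2+\|\Phi\|$.*

### 3.2. Initialization Procedure

This phase finds a small subspace that nearly contains $u_1,\dots,u_k$. Its first subroutine detects heavy directions using the randomized range finder of Halko et al. (2011).

**Heavy$(X,q)$.** If $2q\ge d$, return $\mathbb R^d$. Otherwise let $Z=XG/\sqrt L$, where $G$ is Gaussian with $L$ columns. Return the column space of $F_Z^3\Omega$, where $\Omega$ is a $d\times2q$ Gaussian matrix.

**Lemma 2.** *Let $q\ge L$, let $J\subseteq[d]$ have size at most $q/2$, and let $\nu=\|\Phi\|\|X\|_F$. With high probability, $W=\mathrm{Heavy}(X,q)$ satisfies*
$$\|D_XP_W^\perp\|^{12}\le\frac Cq\Big(\sum_{i\notin J}(\lambda_is_i(X))^{12}+d\nu^{12}\Big).$$

Noise that falls on a component with a huge eigenvalue is amplified by the next contraction. The second subroutine builds a projector that suppresses such components and barely moves the others.

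**Guard$(W_0)$.** Let $F=F_{G/\sqrt L}$ for a $d\times L$ Gaussian $G$, and let $\Omega$ be a $d\times2p$ Gaussian matrix. Put $\tau_0=(\sigma_k(F^3\Omega)/\sqrt p)^{1/6}$ and $H=C_3\mu^2\tau_0/\gamma$. Return the spectral projector $K$ of $P_{W_0}FP_{W_0}$ for the eigenvalues in $[0,H^2]$.

**Lemma 3.** *Suppose $\|\Lambda P_{W_0}^\perp\|\le\mu$. With high probability, $\lambda_i\|Ku_i\|\le C\mu^3/\gamma$ for all $i$, and $\|u_i-Ku_i\|\le\beta/(2\mu)$ whenever $\lambda_i\le2\mu$.*

The third subroutine squares the weights. It multiplies independent random sketches, as is done for polynomial kernels by Ahle et al. (2020).

**Square$(X,P,K)$.** Draw $2n$ independent copies $y_1,y_1',\dots,y_n,y_n'$ of $K\,\bar T(Xh,Pg)$, where $h$ and $g$ are Gaussian vectors. Return the matrix with columns $\bar T(y_j,y_j')/\sqrt n$.

Note that $P$ acts on the fresh Gaussian input $g$. In that position it can only reduce weights, up to noise. Applying it to $X$ could transfer weight from a heavy component to a light one.

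**Lemma 4.** *Let $K$ satisfy the conclusion of Lemma 3, and let $P$ be an orthogonal projector. Suppose $s_i(X)\le1$ for $i>m$, $\|\Phi\|\|X\|_F\le\beta$, and $\|D_XP\|\le\mu$. With high probability, $X'=\mathrm{Square}(X,P,K)$ satisfies*
$$(1-\beta)(\lambda_ib_i^2-\beta)\le s_i(X')\le(1+\beta)(\lambda_ib_i^2+\beta)\quad\text{for all } i.$$
*Here $0\le b_i\le2\mu\|Ku_i\|$, and $\big|b_i-\lambda_is_i(X)\|Pu_i\|\big|\le2\beta$ whenever $\lambda_i\le2\mu$.*

It follows that the weights with $i>m$ never exceed one. A weight with $i\le k$ grows doubly exponentially until $W_t$ overlaps $u_i$, and the last call to Heavy turns that overlap into near containment.

**Lemma 5.** *With high probability, $\|\Lambda_kP_V^\perp\|\le\delta$.*

Lemmas 2–5 are proved in Appendices B.2–B.5.

### 3.3. Separation Procedure

It remains to tell the components in $V$ apart without using gaps. Following the classical idea of diagonalizing slices (Leurgans et al., 1993), we identify each component by its eigenvalues in $L$ random slices. Our search for these eigenvalues is related to the recursive spectral splitting of Vempala and Xiao (2015). For $a\in\mathbb R^L$, write $|a|=\|a\|/\sqrt L$.

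**Separate$(V)$.**

1. Draw a $d\times L$ Gaussian $G$. In one round, apply each $M_j=\bar T[G_j]$ to a basis of $V$. Let $\tau^2$ be the $k$-th largest eigenvalue of $P_VF_{G/\sqrt L}P_V$.
2. For each $j$, cut $\mathbb R$ into intervals of length $\zeta\tau$ with a uniformly random offset. For an interval $E$, let $\Pi_{j,E}$ be the corresponding spectral projector of $P_VM_jP_V$, viewed as an operator on $V$. Find all sequences $(E_1,\dots,E_L)$ with $\|\Pi_{L,E_L}\cdots\Pi_{1,E_1}\|_F\ge\frac12$, and record the vector $a$ of midpoints of each. Do this step $L$ times, with independent offsets.
3. For each recorded $a$ with $|a|\ge\tau/4$, find a unit vector $v\in V$ that minimizes
$$\rho(a,v)=\Big(\frac1L\sum_j\|M_jv-a_jv\|^2\Big)^{1/2}.$$
Accept $v$ if $\rho(a,v)\le\zeta\tau$.
4. In one round, compute $\bar T(v,v)$ for all accepted $v$. Return a maximal subset of these vectors whose pairwise angles exceed $\pi/3$.

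The search in step 2 is small. The squared Frobenius norms of the products of any fixed length sum to $\dim V$, and extending a product cannot increase its norm. So at most $4\dim V$ prefixes of each length need to be kept. We prove the following in Appendix B.6.

**Lemma 6.** *Suppose $\|\Lambda_kP_V^\perp\|\le\delta$. With high probability, the list returned by $\mathrm{Separate}(V)$ satisfies the hypotheses of Lemma 1 with $e=\zeta$.*

## 4. A Matching Lower Bound

A round lower bound must limit the number of contractions, since $d^2$ of them reveal the whole tensor at once.

**Theorem 2.** *Let $d$ be large enough, $d^{-1/100}\le\gamma\le\frac1{12}$ and $0<\varepsilon\le\frac14$. Suppose a randomized algorithm makes at most $d^{1/100}$ contractions in $R$ rounds. Suppose also that, whenever $\Phi=0$, $\lambda_1=1$ and $\lambda_2\le1-\gamma$, it outputs $\hat u$ with $\|\hat u-u_1\|\le\varepsilon$ with probability at least $\frac23$. Then*
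$$2^R\ge\max\Big\{\frac{\log d}{400\sqrt\gamma},\ \frac{\log(1/(2\varepsilon))}{\log(8d)}\Big\},\qquad\text{and hence}\qquad R\ge\frac14\log_2\Big(\frac1\gamma\log\frac d\varepsilon\Big)-O(1).$$

For large $d$, Algorithm 1 with $k=m=1$ stays within this budget if, for example, $\gamma\ge d^{-1/300}$ and $\varepsilon\ge2^{-d}$. In that range the round complexity is $\Theta(\log(\frac1\gamma\log\frac d\varepsilon))$.

The proof, in Appendix C, has three parts. First, rotation invariance reduces any algorithm to one that evaluates polynomials of degree $2^R$ at hidden random points, one point per component. This is a nonlinear analogue of the reduction to Krylov methods by Chewi et al. (2023). Second, a polynomial of low degree chosen without knowledge of the first point cannot single that point out. Third, the randomness in the other eigenvalues hides the first point from the algorithm.

## A. Standard Tools

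**(T1) Range finder** (Halko et al., 2011, Corollary 10.9). Let $A$ be a $d\times d$ matrix, let $4\le q\le d/2$, and let $W$ be the column space of $A\Omega$ for a $d\times2q$ Gaussian $\Omega$. With probability at least $1-6e^{-q}$,
$$\|P_W^\perp A\|^2\le C\Big(\sigma_{q+1}(A)^2+\frac1q\sum_{j>q}\sigma_j(A)^2\Big)\le\frac{3C}q\sum_{j>q/2}\sigma_j(A)^2 .$$

**(T2) Gaussian matrices** (Halko et al., 2011; Vershynin, 2018). Each of the following fails with probability at most $2e^{-cq}$:

- A Gaussian vector in $\mathbb R^q$ has norm in $[0.9\sqrt q,1.1\sqrt q]$.
- For fixed $A$ and a Gaussian $\Omega$ with $2q$ columns, $\|A\Omega\|\le\|A\|_F+C\sqrt q\|A\|$.
- A $k\times2q$ Gaussian matrix with $k\le q/2$ has $\sigma_k\ge\sqrt q/2$.

**(T3) Hypercontractivity** (Janson, 1997). A polynomial $f$ of degree $t$ in independent standard Gaussians satisfies $\|f\|_{L^q}\le q^{t/2}\|f\|_{L^2}$ for $q\ge2$.

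**(T4) Remez inequality** (Borwein and Erdélyi, 1995). Suppose a real polynomial of degree at most $t$ is bounded in absolute value by $b$ on a fraction $\theta$ of an interval. Then it is bounded on the whole interval by $b\,\mathcal T_t(2/\theta-1)$, where $\mathcal T_t$ is the Chebyshev polynomial. This factor is at most $(4/\theta)^t$. If $\theta=1-s\ge\frac12$, it is at most $(\frac{1+\sqrt s}{1-\sqrt s})^t\le e^{4t\sqrt s}$.

**(T5) VC bounds.** A family of sets defined by a constant number of polynomial inequalities, of degree $t\ge2$ in $q$ real parameters, has VC dimension $O(q\log t)$ (Goldberg and Jerrum, 1995). For a family of VC dimension $v$ and $d$ independent samples, the largest difference between empirical and true probabilities has expectation $O(\sqrt{v/d})$ (Vershynin, 2018).

## B. Proofs for Section 3

We will twice use the following consequence of (2) and (T2). For a $d\times L$ Gaussian $G$ and $F=F_{G/\sqrt L}$, with high probability all $v$ satisfy
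$$0.9\|\Lambda v\|-2\eta\|v\|\le\|F^{1/2}v\|\le1.1\|\Lambda v\|+2\eta\|v\|. \tag{5}$$

### B.1. Proof of Lemma 1

Since $\psi_i(u_i)\le2e$, the chosen $x$ has $\psi_i(x)\le4e$. Hence $\|w_i\|\|x-u_i\|\le6e$, and so $\|x-u_i\|\le7e/\lambda_i\le\frac12$. In particular $\|x\|\ge\frac12$.

Let $c_l=u_l^\top\hat x$ and $\sigma^2=\sum_{l\ne i}c_l^2$. Then $\sigma\le14e/\lambda_i\le140e$. For $l\in I\setminus\{i\}$, we have $\lambda_l|c_l|\le|w_l^\top\hat x|+e\le9e$. For $l\notin I$, we have $\lambda_l|c_l|\le\lambda_k\sigma\le175e$. As $T(\hat x,\hat x)=\sum_l\lambda_lc_l^2u_l$,
$$\|T(\hat x,\hat x)-\lambda_iu_i\|\le\lambda_i\sigma^2+175e\sigma\le189\cdot140\,e^2 .$$
The noise adds at most $\|\Phi\|$. ∎

### B.2. Proof of Lemma 2

The claim is trivial if $2q\ge d$, so assume $2q<d$. By (T2), with high probability $\frac12s_i(X)\le s_i(Z)\le2s_i(X)$ for all $i$, and then $\|Z\|_F\le2\|X\|_F$. By (2) and the min–max principle, $\sigma_j(F_Z)^{1/2}\le2\sigma_j(D_X)+2\nu$. Applying (T1) to $F_Z^3$ gives
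$$\|F_Z^3P_W^\perp\|^2\le\frac Cq\Big(\sum_{i\notin J}(\lambda_is_i(X))^{12}+d\nu^{12}\Big).$$
For a unit vector $v\perp W$, Jensen's inequality gives $\|F_Z^{1/2}v\|^{12}\le\|F_Z^3v\|^2$. Also, (2) gives $\|D_Xv\|\le2\|F_Z^{1/2}v\|+4\nu$. Since $d/q\ge1$, the lemma follows. ∎

### B.3. Proof of Lemma 3

Assume (5), and let $f_1\ge f_2\ge\cdots$ be the eigenvalues of $F$. Then $\frac12\le\sqrt{f_k}\le2$ and, by (4),
$$\sum_{j\ge k}f_j^6\le C\Big(m+\sum_{j>m}\lambda_j^2+d\eta^2\Big)\le Cr.$$
Projecting $F^3\Omega$ onto the top $k$ eigenvectors of $F$ and using (T2) gives $\sigma_k(F^3\Omega)\ge c\sqrt p$. Removing the top $k-1$ eigenvectors and using (T2) gives $\sigma_k(F^3\Omega)\le C(\sqrt r+\sqrt p)$. Hence $c\le\tau_0\le C\mu$, and for large $C_3$,
$$10\mu^2/\beta\le H\le C\mu^3/\gamma .$$

Let $\hat F=P_{W_0}FP_{W_0}$. By (5) and the hypothesis, every unit vector $v$ satisfies
$$0.9\|\Lambda v\|-2\mu\le\|\hat F^{1/2}v\|\le1.1\|\Lambda v\|+2\mu .$$
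On the range of $K$, the left inequality gives $\|\Lambda K\|\le2H$. So $\lambda_i\|Ku_i\|=\|K\Lambda u_i\|\le2H$. If $\lambda_i\le2\mu$, the right inequality gives $H\|u_i-Ku_i\|\le\|\hat F^{1/2}u_i\|\le5\mu$. ∎

### B.4. Proof of Lemma 4

Let $\Sigma$ be the covariance of the centered vector $\bar T(Xh,Pg)$, and consider the seminorm
$$\chi(v)=\|\Sigma^{1/2}v\|=\|P\bar T[v]X\|_F .$$
It differs from $\|PT[v]X\|_F$ by at most $\beta\|v\|$. Write $X^\top u_i=s_i(X)\xi_i$ with unit vectors $\xi_i$. Then
$$T[v]X=D_X\sum_i(u_i^\top v)\,u_i\xi_i^\top,$$
and the sum has Frobenius norm $\|v\|$. This gives three facts:

- $\chi(v)\le2\mu\|v\|$ for all $v$;
- $\chi(v)\le2\|v\|$ on the span of $u_{m+1},\dots,u_d$;
- $\big|\chi(u_i)-\lambda_is_i(X)\|Pu_i\|\big|\le\beta$ for all $i$.

Put $b_i=\chi(Ku_i)$. The stated bounds on $b_i$ follow from the first and third facts and Lemma 3. By the first two facts, $\Sigma$ has at most $m$ eigenvalues above $4$ and none above $4\mu^2$. So $\|\Sigma\|_F^2\le16(m\mu^4+d)\le Cd$.

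Let $\Sigma_1=K\Sigma K$ and $Y=u_i^\top\bar T(y_1,y_1')$. By independence,
$$\|Y\|_{L^2}=\big\|\Sigma_1^{1/2}\big(\lambda_iu_iu_i^\top+\Phi[u_i]\big)\Sigma_1^{1/2}\big\|_F .$$
The first term has norm $\lambda_ib_i^2$. For symmetric $A$, we have $\|\Sigma_1^{1/2}A\Sigma_1^{1/2}\|_F^2=\operatorname{tr}(\Sigma_1A\Sigma_1A)\le\|A\|^2\|\Sigma_1\|_F^2$. So the second term has norm at most $C\eta\le\beta$, and $\big|\|Y\|_{L^2}-\lambda_ib_i^2\big|\le\beta$.

Finally, $s_i(X')^2$ is the mean of $n$ independent copies of $Y^2$, and $Y$ is a Gaussian polynomial of degree four. Applying (T3) to $Y$ and then to the centered mean gives
$$\big\|s_i(X')^2-\mathbb EY^2\big\|_{L^L}\le256L^4\,\mathbb EY^2/\sqrt n .$$
By Markov's inequality and the choice of $n$, the deviation exceeds $\beta\,\mathbb EY^2$ with probability at most $e^{-L}$. A union bound over $i$ finishes the proof. ∎

### B.5. Proof of Lemma 5

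Write $s_i^{(t)}=s_i(X^{(t)})$ and $P_t=P_{W_t}^\perp$. Each subroutine uses fresh randomness, so we may assume that every application of Lemmas 2–4 succeeds.

*The weights stay bounded.* We show by induction that, for a constant $C'$,
$$s_i^{(t)}\le1\ \ (i>m),\qquad s_i^{(t)}\le C'\mu^5/\gamma\ \ (i\le m),\qquad\|D_{X^{(t)}}P_t\|\le\mu. \tag{6}$$
The first two bounds hold at $t=0$, where all weights equal one.

Suppose they hold at $t$. Since $m\mu^{12}\le Cd$, we have $\|X^{(t)}\|_F^2\le Cd/\gamma^2$. So $\nu=\|\Phi\|\|X^{(t)}\|_F\le C\eta/\gamma$. For small $\alpha$, this gives $\nu\le\beta$ and $\nu^2\le\eta$, and hence $\nu^{12}\le\eta^2$. Lemma 2 with $J=[m]$ now gives
$$\|D_{X^{(t)}}P_t\|^{12}\le\frac Cp\Big(\sum_{i>m}\lambda_i^2+d\eta^2\Big)\le\frac{2Cr}m .$$
Here $C$ is the constant of Lemma 2, so the third bound holds for large $C_2$. At $t=0$, that bound is the hypothesis of Lemma 3.

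Next apply Lemma 4. For $i>m$, we have $\lambda_i\le1-50\beta$, so $b_i\le1$ and $s_i^{(t+1)}\le(1+\beta)(1-49\beta)\le1$. For every $i$, we have $\lambda_ib_i^2\le4\mu^2\lambda_i\|Ku_i\|\le C\mu^5/\gamma$, with a constant independent of $C'$ and $t$. This closes the induction.

*Every target overlaps $W_S$.* We claim that $\|P_{W_S}u_i\|^2\ge\beta$ for all $i\le k$. If $\lambda_i>2\mu$, then (6) at $t=0$ gives $\|P_0u_i\|\le\frac12$, which suffices.

Otherwise, suppose the claim fails, so that $\|P_tu_i\|\ge1-\beta$ for all $t$. Recall that $\lambda_i\ge1+50\beta$. Whenever $s_i^{(t)}\ge1$, Lemma 4 gives $b_i\ge s_i^{(t)}$ and
$$s_i^{(t+1)}\ge(1-\beta)(1+49\beta)\big(s_i^{(t)}\big)^2\ge(1+\gamma/4)\big(s_i^{(t)}\big)^2 .$$
Hence $s_i^{(S)}\ge(1+\gamma/4)^{2^S-1}>2\mu$. But (6) gives $s_i^{(S)}\le\lambda_is_i^{(S)}\|P_Su_i\|\le\mu$, a contradiction.

*The last call.* We may assume $2p'<d$. Let $d_0=2p(S+1)$ and $\theta=4d_0/p'$. Then $\sum_is_i(B)^2=\dim W_S\le d_0$, so the set $J=[m]\cup\{i:s_i(B)^2>\theta\}$ has size at most $m+p'/4\le p'/2$. Moreover,
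$$\sum_{i\notin J}(\lambda_is_i(B))^{12}\le\theta^5d_0\le\theta^6p',\qquad d\,(\|\Phi\|\|B\|_F)^{12}\le d_0^6/d^5\le\theta^6p'.$$
For large $C_4$, Lemma 2 gives $\|D_BP_V^\perp\|\le C\sqrt\theta\le\delta\sqrt\beta$. Since $s_i(B)\ge\sqrt\beta$ for $i\le k$, we have $\|\Lambda_kv\|\le\|D_Bv\|/\sqrt\beta$ for all $v$. ∎

### B.6. Proof of Lemma 6

Let $a^{(i)}=\lambda_iG^\top u_i$. With high probability, (5) holds and, by (T2),
$$0.9\lambda_i\le|a^{(i)}|\le1.1\lambda_i,\qquad|a^{(i)}-a^{(l)}|\ge0.9\max\{\lambda_i,\lambda_l\}\quad(i\ne l).$$
We may also assume $\|G\|_F\le2\sqrt{dL}$. Then, for a unit vector $v$, the residual $\rho(a,v)$ is within $2\eta$ of its noiseless version
$$\rho_0(a,v)=\Big(\sum_l|a-a^{(l)}|^2(u_l^\top v)^2\Big)^{1/2}.$$
Both residuals are 1-Lipschitz in $a$ with respect to $|\cdot|$.

*The scale.* By (5), $\tau\le1.1\lambda_k+2\eta\le2$. A unit vector $u$ in the span of $u_1,\dots,u_k$ has $\|P_V^\perp u\|\le\delta$, so $\|\Lambda P_Vu\|\ge u^\top P_Vu\ge1-\delta^2$. By (5) and the min–max principle, $\tau\ge\frac12$.

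*Every accepted vector is good.* If $v$ is accepted for $a$, then $\rho_0(a,v)\le3\zeta$. So some $i$ has $|a-a^{(i)}|\le3\zeta$. Fix any such $i$. Since $|a|\ge\frac18$, we have $\lambda_i\ge\frac1{10}$. Also $\rho_0(a^{(i)},v)\le6\zeta$, so with $c_l=u_l^\top v$,
$$\sum_{l\ne i}\max\{\lambda_i,\lambda_l\}^2c_l^2\le49\zeta^2 .$$
Therefore
$$\|\bar T(v,v)-\lambda_iu_i\|\le\sum_{l\ne i}(\lambda_i+\lambda_l)c_l^2+\|\Phi\|\le98\zeta^2/\lambda_i+\|\Phi\|\le\zeta .$$
It follows that step 4 keeps exactly one vector for each index that occurs.

*Every $i\le k$ occurs.* Let $x=P_V^\perp u_i$. Then $\lambda_i\|x\|\le\delta$ and $\|\Lambda x\|\le\|\Lambda_kx\|+\lambda_k\|x\|\le2\delta$. The unit vector $v=(u_i-x)/\|u_i-x\|$ lies in $V$ and satisfies
$$\rho(a^{(i)},v)\le2.2\,(\lambda_i\|x\|+\|\Lambda x\|)+2\eta\le9\delta .$$

Let $\Pi_j$ be the projector for the interval containing $a_j^{(i)}$. The random offset separates two numbers at distance $t$ with probability at most $t/(\zeta\tau)$. Expanding $v$ in eigenvectors of $P_VM_jP_V$ and using Cauchy–Schwarz, we get
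$$\mathbb E\sum_j\|v-\Pi_jv\|^2\le\sum_j\frac{\|M_jv-a^{(i)}_jv\|}{\zeta\tau}\le\frac{9L\delta}{\zeta\tau}\le\frac18 .$$
For any $y\in V$, Pythagoras gives $\|v-\Pi_jy\|^2\le\|v-\Pi_jv\|^2+\|v-y\|^2$. Iterating this, as in the noncommutative union bound of Sen (2012), yields
$$\|v-\Pi_L\cdots\Pi_1v\|^2\le\sum_j\|v-\Pi_jv\|^2.$$
With probability at least $\frac12$, the right side is at most $\frac14$, and then this sequence of intervals is found.

So, except with probability $2^{-L}$, some repetition records an $a$ with $|a-a^{(i)}|\le\zeta\tau/2$. This $a$ has $|a|\ge\frac12\ge\tau/4$ and $\rho(a,v)\le\zeta\tau/2+9\delta\le\zeta\tau$. A vector is therefore accepted for $a$, and by the previous part its index is $i$. ∎

### B.7. Proofs of Theorem 1 and Corollary 1

*Theorem 1.* Each subroutine takes $O(1)$ rounds, so there are $O(S+N)$ rounds in all. Each has $O(n+p'L)=\tilde O(m/\gamma+1/\gamma^2)$ contractions.

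For large $C_0$, Lemmas 5 and 6 both succeed with probability at least $1-1/d$. Let $e_t$ be the largest error after $t$ power steps, and let $A=3\cdot10^4$. Lemma 1 keeps $e_t\le\zeta$ and gives $e_{t+1}\le\max\{2Ae_t^2,2\|\Phi\|\}$. By induction,
$$e_t\le\max\{2\|\Phi\|,\ 2^{-2^t}/(2A)\}.$$
Taking $t=N$ proves the theorem. ∎

*Corollary 1.* We return to the original scale. Take $m=k$ and $\gamma=\min\{\frac12,1-\lambda_{k+1}/\lambda_k\}\ge\gamma_0/2$. Then $\Delta\le\gamma\lambda_k/2$, so
$$\|\Phi\|\le\alpha_0\gamma^2\lambda_k/\sqrt d\qquad\text{and}\qquad\|\Phi\|\le\lambda_k/d.$$
The geometric mean of these bounds is at most $\sqrt{\alpha_0}\lambda_kd^{-3/4}$, so (3) holds for small $\alpha_0$. Since $\sum_{i>k}\lambda_i^2\le\lambda_k$, condition (4) holds with $r=\min\{2d,k+1+1/\varepsilon\}$.

Run the algorithm with accuracy $\varepsilon\gamma_0/8$, which takes the stated number of rounds. As $\Delta\ge\gamma_0\lambda_k/8$, we get $e_*\le\Delta\varepsilon$. Sorting the output by length therefore puts the first $k$ components in the right order, with errors at most $\varepsilon$. ∎

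## C. Proof of Theorem 2

Auxiliary letters in this appendix are unrelated to those in Section 3, and $o(1)$ refers to $d\to\infty$. Put
$$Q=\lfloor d^{1/100}\rfloor,\quad n=2Q+1,\quad D=2^R,\quad\sigma=d^{-1/4},\quad\rho=d^{-1/5},\quad a=(1-\gamma)^{-2}+\rho .$$

### C.1. The hard instance

Let $\omega_1=1$. For $i\ge2$, draw $(\pi_i,\omega_i)$ independently with density proportional to
$$(\pi/\omega)^{n/2}\exp\big(-(\omega-\pi)^2/(2\sigma^2)\big)\quad\text{on }\ \pi\in[a,5],\ |\omega-\pi|\le\rho .$$
Set $\lambda_i=\omega_i^{-1/2}$, without sorting. Let $U=(u_1,\dots,u_d)$ be an independent Haar orthogonal matrix.

Then $\lambda_i\in[0.4,1-\gamma]$ for $i\ge2$, so the instance is admissible. Since $n\rho\to0$ and $\rho/\sigma\to\infty$, the density of $\omega_i$ on $[a+\rho,5-\rho]$ is $(1+o(1))/(5-a)$. As $\rho\le\gamma$, it follows that $\lambda_i$ has density at least $\frac13$ on $[\frac12,1-2\gamma]$.

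Let $z_i=\lambda_ig_i$, with independent Gaussian vectors $g_i\in\mathbb R^n$. For a polynomial $f$ on $\mathbb R^n$, define
$$\operatorname{ev}(f)=\big(f(z_i)/\lambda_i\big)_{i\in[d]},\qquad\langle f\rangle=\sum_{i\ge1}\omega_if(z_i),\qquad\|f\|_z^2=\sum_{i\ge2}f(z_i)^2 .$$

### C.2. Reduction to polynomials

A *circuit procedure* keeps a list of polynomials of degree at most $D$, which starts with the $n$ variables. At most $Q$ times, it appends the product of two linear combinations of listed polynomials. It is told $\langle ff'\rangle$ for each listed pair $f,f'$, and it may use these answers and private randomness in its choices. Finally it outputs a linear combination of the list. It receives $M=O(Q^2)$ answers in total.

**Lemma 7.** *Given an algorithm as in Theorem 2, there is a circuit procedure whose output $f$ satisfies, with probability at least $\frac23$,*
$$f(z_1)\ge\tfrac34\quad\text{and}\quad\|f\|_z\le\varepsilon. \tag{7}$$

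*Proof.* We have
$$\operatorname{ev}(f)^\top\operatorname{ev}(f')=\langle ff'\rangle,\qquad U^\top T\big(U\operatorname{ev}(f),U\operatorname{ev}(f')\big)=\operatorname{ev}(ff').$$
The $n$ variables evaluate to independent Gaussian vectors in $\mathbb R^d$, independent of the eigenvalues.

We simulate the algorithm while generating $U$ as needed. We maintain a subspace $\mathcal V$ containing all inputs and outputs so far. For each $x\in\mathcal V$, we hold a linear combination $f$ of the list with $U^\top x=\operatorname{ev}(f)$. Given the eigenvalues and everything generated so far, $U^\top$ is a uniformly random isometry from $\mathcal V^\perp$ to $(U^\top\mathcal V)^\perp$. The subspace grows in two ways.

- *An input has a new unit direction $b\perp\mathcal V$.* Then $U^\top b$ is uniform on the unit sphere of $(U^\top\mathcal V)^\perp$. We generate it by projecting and normalizing the evaluation of an unused variable.
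- *An output has hidden coordinates $\operatorname{ev}(ff')$ with a new unit direction $b'\perp U^\top\mathcal V$.* Then $Ub'$ is uniform on the unit sphere of $\mathcal V^\perp$. We generate it from private randomness.

For each contraction we append $ff'$ to the list. All coefficients needed in the two cases, and in expressing the output as a vector of $\mathcal V$, are determined by inner products that the procedure is told. So the simulation is exact.

In each round we process all inputs before any output, so the degree at most doubles per round. We treat $\hat u$ as one last input, which uses at most $2Q+1$ variables in all. This gives an $f$ with $\|\hat u-u_1\|=\|\operatorname{ev}(f)-(1,0,\dots,0)\|$. Since $\lambda_i\le1$, success implies (7). ∎

### C.3. Low-degree polynomials miss the first point

Let $\mathcal H$ consist of all expressions of degree at most two in the members of any possible list. Its elements have degree at most $2D$. They are described by $O(Q^2)$ real parameters, on which they depend polynomially with degree $2^{O(Q)}$. By (T5), the sets $\{z:|h(z)|>t\}$ with $h\in\mathcal H$ and $t\ge0$ have VC dimension $O(Q^3)$.

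Let $z$ be an independent copy of $z_2$. By (T5) and Markov's inequality, with probability $1-o(1)$ the points $z_2,\dots,z_d$ satisfy
$$\Pr_z\big[|h(z)|>t\big]\le\frac{\#\{i\ge2:|h(z_i)|>t\}}{d-1}+d^{-0.1}\quad\text{for all } h\in\mathcal H,\ t\ge0. \tag{8}$$

**Lemma 8.** *Suppose $D\le\log d/(400\sqrt\gamma)$, and fix $z_2,\dots,z_d$ satisfying (8). For every $h\in\mathcal H$ and a Gaussian $g\in\mathbb R^n$,*
$$\Pr_g\big[|h(g)|>d^{-0.4}\|h\|_z\big]\le9d^{-0.09}.$$

*Proof.* Let $t=d^{-0.45}\|h\|_z$. At most $d^{0.9}$ of the points have $|h(z_i)|>t$, so (8) gives $\Pr_z[|h(z)|>t]\le3d^{-0.1}$.

Fix a $g$ with $|h(g)|>d^{0.05}t$, and consider the polynomial $\lambda\mapsto h(\lambda g)$ on $[\frac12,1]$. If it were bounded by $t$ on a fraction $1-6\gamma$ of this interval, (T4) would give $|h(g)|\le e^{8D\sqrt{6\gamma}}t\le d^{0.05}t$. So its absolute value exceeds $t$ on a set of length at least $3\gamma$. At least $\gamma$ of that length lies in $[\frac12,1-2\gamma]$, so $\lambda_2$ falls in the set with probability at least $\gamma/3$.

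Thus $\frac\gamma3\Pr_g[|h(g)|>d^{0.05}t]\le3d^{-0.1}$, and the lemma follows from $\gamma\ge d^{-0.01}$. ∎

### C.4. The bound in terms of $d$ and $\gamma$

Suppose $D\le\log d/(400\sqrt\gamma)$. We compare the real run of the circuit procedure with two experiments, in which all $\pi_i$ and $z_i$ keep their law. On answers that could not occur in a real run, the procedure may make any legal choices.

Given $(\pi_i,z_i)$, the density of $\omega_i$ is proportional to
$$\exp\big(-(\omega-\pi_i)^2/(2\sigma^2)-\omega\|z_i\|^2/2\big)\quad\text{on }\ |\omega-\pi_i|\le\rho,$$
because the factor $\omega^{n/2}$ in the density of $z_i$ cancels. This is the law $\mathcal N(\pi_i-\sigma^2\|z_i\|^2/2,\ \sigma^2)$ truncated to an interval. With probability $1-o(1)$, all $\|z_i\|^2\le2n$, and then each truncation removes mass at most $2\exp(-d^{0.1}/8)$.

In *experiment A*, we draw the $\omega_i$ from the untruncated Gaussians. This changes the joint law by $o(1)$ in total variation. In *experiment B*, we also omit the term $i=1$ from every answer.

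Let $h_1,\dots,h_M$ be the successive products whose values the procedure is told. Apply Gram–Schmidt to their value vectors at $z_2,\dots,z_d$. This gives $\tilde h_j=h_j-\sum_{l<j}c_{jl}h_l\in\mathcal H$, whose value vector is orthogonal to the earlier ones. The coefficients depend only on $h_1,\dots,h_j$ and $z_2,\dots,z_d$.

Call a polynomial $h$ *small* if $|h(z_1)|\le d^{-0.4}\|h\|_z$. In experiment B, the Gaussian point $z_1$ is independent of everything else. By Lemma 8, all the $\tilde h_j$ and the output $f$ are small in B, except with probability $o(1)+O(Md^{-0.09})=o(1)$.

Now fix the private randomness and all $\pi_i$ and $z_i$, and couple A and B one answer at a time. Suppose the first $j-1$ answers agree. In both experiments, the $j$-th answer is the same combination of earlier answers plus $\sum_{i\ge2}\omega_i\tilde h_j(z_i)$. In A it also contains the term $\tilde h_j(z_1)$.

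The vector $(\omega_i)_{i\ge2}$ is an isotropic Gaussian, and the value vector of $\tilde h_j$ is orthogonal to all directions observed so far. Hence the sum is conditionally Gaussian with variance $\sigma^2\|\tilde h_j\|_z^2$, and it has the same mean in both experiments. If $\tilde h_j$ is small, the two answers can be coupled to differ with probability at most $d^{-0.4}/\sigma=d^{-0.15}$. This includes the case $\|\tilde h_j\|_z=0$, in which they are equal.

The two runs therefore coincide except with probability $o(1)+Md^{-0.15}=o(1)$. So the real output $f$ is small with probability $1-o(1)$. A small $f$ cannot satisfy (7), which contradicts Lemma 7.

### C.5. The bound in terms of $\varepsilon$

We now drop the assumption on $D$. With positive probability, (7), (8) and $\|z_1\|^2\le2n$ hold together. Fix such an outcome. Since $|f(z_i)|\le\varepsilon$ for all $i\ge2$, inequality (8) gives $\Pr_z[|f(z)|>\varepsilon]\le d^{-0.1}$.

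The law of $z$ is a mixture of the laws $\mathcal N(0,\lambda^2I_n)$ with $\lambda\ge0.4$. For $t\in[0,1/d]$, Pinsker's inequality shows that the law of $(1-t)z+tz_1$ is within $O(\sqrt n/d)$ of the law of $z$ in total variation. By Fubini's theorem, some $z$ satisfies $|f((1-t)z+tz_1)|\le\varepsilon$ for at least half of the $t\in[0,1/d]$. Applying (T4) on $[0,1]$ with $\theta=1/(2d)$ gives
$$\tfrac34\le f(z_1)\le(8d)^D\varepsilon ,$$
which proves the second bound on $D$.

Multiplying the two bounds gives $D^2\ge c\gamma^{-1/2}\log(1/\varepsilon)$, and the first bound alone gives $D^2\ge c\gamma^{-1/2}\log d$. Hence $D^4\ge c\gamma^{-1}\log(d/\varepsilon)$, which is the stated bound on $R$. ∎
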